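# Weisfeiler and Leman Meet Brambles: The Size of Optimal Graph Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vertices a graph transformation needs for message passing to reach a prescribed expressiveness. Many expressive graph neural networks can be replaced by a graph transformation followed by standard message passing. However, a trivial transformation can compute the answer itself and output a single vertex. We exclude this by charging for the width and depth of the preprocessing. Let $\mathcal F$ be any class of connected patterns that is closed under subdividing edges and attaching pendant vertices. We prove that matching the homomorphism counts from $\mathcal F$ takes $n^{\beta\pm o(1)}$ vertices, where $\beta$ is the strict bramble number of $\mathcal F$. The lower bound allows any number of edges and arbitrary equivariant preprocessing of width and depth $n^{o(1)}$, and it holds on graphs of bounded degree. We obtain the exact exponent for every number of senders per message. In particular, the $k$-dimensional folklore Weisfeiler-Leman test stores $n^k$ colours, but every such simulation with fewer than $k$ senders per message stores $n^{k+1-o(1)}$. This remains true if the graph is adaptively transformed any constant number of times.

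**Keywords:** Graph Neural Networks · Weisfeiler Leman · Graph Transformations · Brambles.

## 1 Introduction

Message passing graph neural networks (GNNs) are at most as expressive as the Weisfeiler-Leman test (WL). To get past this limit, one can change the algorithm or change its input. Jogl, Thiessen, and Gärtner [11] showed that the second option often subsumes the first: cellular, subgraph, and higher-order message passing can all be matched by WL on a transformed graph.

Their paper ends by asking how far such transformations can go, and it explains why this is hard to make precise. A transformation could run the target algorithm and store the result in the feature of one vertex. Any meaningful answer must exclude this *trivial transformation*. It should still allow the transformations used in practice, which search for cycles, compute distances and spectra, and select or merge tuples depending on the input.

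We give such an answer. We let a transformation be computed by an arbitrary higher-order GNN, whose order and number of layers we call the *width* and the *depth*. We then ask for the fewest vertices that suffice to match a given algorithm. This is the number of states that message passing has to store. Its exponent turns out to be an integer that can be read off from the patterns that the algorithm counts.

**Contributions.** We formalize graph transformations in Section 4. We allow each message to combine the states of $j$ senders, where $j=1$ is standard message passing. In Section 5, we assign a number $\beta_j(\mathcal F)$ to every class of patterns. We prove that *tuple encoding*, which needs no preprocessing, matches the homomorphism counts from $\mathcal F$ with $O(n^{\beta_j(\mathcal F)})$ vertices.

Our main result (Section 6) is the converse. If $\mathcal F$ is closed under subdivisions and pendant vertices, then every transformation of width $w$ and depth $q$ needs at least
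$$\left(\frac{n}{(q+1)(w\log n)^{O(1)}}\right)^{\beta_j(\mathcal F)}$$
vertices. Thus a polynomial saving over tuple encoding requires preprocessing of polynomial width or depth. If $\mathcal F$ is also closed under gluing at a vertex, we extend the bound to algorithms that alternate between transforming the graph and running WL to convergence.

In Section 7, we compute the exponent for known algorithms. Two transformations of [11] turn out to be optimal. For the folklore test, replacing the algorithm by a transformation necessarily costs a factor $n^{1-o(1)}$ in memory.

## 2 Related Work

The closest work constructs simulations. Jogl et al. [11] and Veličković [20] proposed to view expressive GNNs as message passing on modified graphs. Jogl et al. [12] extended this to a broad family of architectures and distinguished simulation round by round from simulation with additional rounds. Our lower bounds allow any number of rounds.

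A second line of work analyses fixed architectures or fixed transformations. Homomorphism counts characterize the WL hierarchy [6, 9] and many GNNs [22]. Zhang et al. [21] proved that node-based subgraph GNNs, which store $n^2$ states, are strictly weaker than the 2-dimensional folklore test. We show that this holds for every shallow transformation with $n^{3-\varepsilon}$ vertices. Kunisky and Sawczuk [13] determined how WL equivalence transfers through line graphs. Lower bounds for symmetric circuits [1, 5] concern a wiring that is fixed before the input is seen. A graph transformation chooses its wiring after inspecting the input, and this is the main difficulty here.

Our proofs use several known ideas. Brambles are due to Seymour and Thomas [19]. For $j=1$, our parameter is the strict bramble number, whose duality theorem was proved by Lardas et al. [14]. Our duality proof for general $j$ follows the uncrossing method of Robertson and Seymour [18]; see also [7]. The hard graphs use the parity gadgets of Cai, Fürer, and Immerman [4], layered parity constraints as in [2, 10], and the set systems of Nisan and Wigderson [17].

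## 3 Background

Input graphs are finite, simple, and vertex-labelled. Logarithms have base 2, and $\{\!\{\cdot\}\!\}$ denotes a multiset. An algorithm is *at least as expressive* as another on a set of graphs if it distinguishes all pairs from that set that the other distinguishes. The *atomic type* of a tuple of vertices records its labels, equalities, and adjacencies.

A *structure of arity $j\ge1$* consists of a finite vertex set $Y$ and a labelling $L$ of $Y^{j+1}$. On it, WL starts with a constant colouring $c^0$ and computes
$$c^{t+1}(x)=\Big(c^t(x),\ \{\!\{(L(x,y_1,\dots,y_j),c^t(y_1),\dots,c^t(y_j))\mid y_1,\dots,y_j\in Y\}\!\}\Big).$$
WL distinguishes two structures if their histograms of $c^t$ differ for some $t$. For $j=1$, this is standard WL with edge features and a global readout. Vertex features are stored in $L(x,x)$, and a special label marks non-edges.

Let $\mathcal F$ be a nonempty class of connected unlabelled graphs. The test $\hom_{\mathcal F}$ distinguishes $G$ and $H$ if some labelling of some member of $\mathcal F$ has different numbers of label-preserving homomorphisms to $G$ and to $H$. We call $\mathcal F$ *closed* if it is closed under subdividing an edge and under attaching a pendant vertex. A closed class is *gluable* if identifying one vertex of a member with one vertex of a disjoint member again gives a member.

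The $k$-dimensional folklore test ($k$-FWL) colours $k$-tuples. It refines the colour of $\mathbf u$ by the multiset, over all vertices $v$, of the atomic type of $\mathbf uv$ together with the colours of the $k$ tuples obtained by substituting $v$ for one entry of $\mathbf u$. It is equally expressive as $\hom_{\mathcal T_k}$, where $\mathcal T_k$ is the gluable class of connected graphs of treewidth at most $k$ [6, 9].

## 4 Shallow Transformations

### 4.1 Preprocessing

Fix a *width* $w\ge2$. A *colouring* $\chi$ assigns an isomorphism-invariant colour $\chi(G,\mathbf u)$ to every graph $G$ and tuple $\mathbf u\in V(G)^{\le w}$. For a tuple $\mathbf a$ of any length, let $\chi^*(G,\mathbf a)$ list the colours of all tuples of length at most $w$ formed from entries of $\mathbf a$, indexed by the positions used. An *aggregation step* replaces $\chi$ by
$$\chi^+(G,\mathbf u)=\{\!\{\chi^*(G,\mathbf u\mathbf v)\mid \mathbf v\in V(G)^{\le w}\}\!\}.$$
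The new colour determines the old one. One step is at least as powerful as one iteration of $w$-FWL.

### 4.2 Graph Transformation

**Definition 1 (Graph Transformation).** *A transformation $T$ of arity $j$ over a colouring $\chi$ is given by*

1. *a set of tuples $\mathbf u\in V(G)^{\le w}$, where membership depends only on $\chi^*(G,\mathbf u)$,*
2. *an equivalence relation on this set, where $\mathbf u\sim\mathbf v$ depends only on the two lengths and on $\chi^*(G,\mathbf u\mathbf v)$,*
3. *a labelling $L([\mathbf u_0],\dots,[\mathbf u_j])$ of tuples of equivalence classes, which depends only on the lengths and on $\chi^*(G,\mathbf u_0\cdots\mathbf u_j)$.*

*The vertices of $T(G)$ are the equivalence classes. We say that $T$ has* depth $q$ *if $\chi$ arises from the atomic type by $q$ aggregation steps.*

The functions in this definition are arbitrary. They may depend on the input size $n$, need not be computable, and may produce features of any length. We call a transformation *shallow* if $w$ and $q$ are $n^{o(1)}$.

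Cellular ring encoding, subgraph bag encoding with marked vertices or 3-ego-networks, and the $\delta$-$k$ graph transformation [11] have constant width and depth. So do features that count fixed subgraphs. By repeated squaring, width 2 and depth $O(\log n)$ determine the first $n$ powers of the adjacency matrix. This covers features and rewirings based on distances, connected components, or spectral projections.

The trivial transformation for $k$-FWL also fits Definition 1, but it spends one aggregation step on every iteration of $k$-FWL.

## 5 Tuple Encoding

### 5.1 Brambles

**Definition 2 ($j$-Bramble).** *A $j$-bramble of a graph $F$ is a family of connected vertex sets such that any $j+1$ of them, not necessarily distinct, have a common vertex. Its* order *is the least size of a vertex set that meets all its members. We write $\beta_j(F)$ for the largest order of a $j$-bramble of $F$, and $\beta_j(\mathcal F)=\sup_{F\in\mathcal F}\beta_j(F)$.*

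### 5.2 Graph Transformation

**Definition 3 (Tuple Encoding).** *The $d$-tuple encoding of arity $j$ has vertex set $V(G)^{\le d}$. The label of $(\mathbf u_0,\dots,\mathbf u_j)$ consists of the lengths of these tuples and the atomic type of their concatenation.*

This transformation has $O(n^d)$ vertices, constant width, and depth 0.

**Theorem 1.** *If $\beta_j(\mathcal F)\le d$, then $d$-tuple encoding of arity $j$ together with WL is at least as expressive as $\hom_{\mathcal F}$.*

*Proof Sketch.* (Full proof in Appendix A.) A graph without a $j$-bramble of order $d+1$ decomposes along a tree into bags of at most $d$ vertices, which meet in groups of $j+1$. We count homomorphisms by dynamic programming along this tree. An assignment of a bag is a vertex of the tuple encoding, and each group of bags corresponds to one aggregation of messages. □

## 6 Optimality of Tuple Encoding

### 6.1 A Single Transformation

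Let $\mathcal G_{n,C}$ be the set of graphs with at most $n$ vertices and maximum degree at most $C$.

**Theorem 2.** *Let $\mathcal F$ be closed, and let $j\geq 1$ and $1\le d\le\beta_j(\mathcal F)$ be integers. There is a constant $C$ such that the following holds for all $n\ge4$ and $N\ge1$. Let $T$ have arity $j$, width $w$, and depth $q$. Suppose that on $\mathcal G_{n,C}$ it creates at most $N$ vertices and, together with WL, is at least as expressive as $\hom_{\mathcal F}$. Then*
$$N\ \ge\ \left(\frac{n}{(q+1)(w\log n)^{C}}\right)^{d}.$$

*Proof Sketch.* (Full proof in Appendix B.) Take $F\in\mathcal F$ with a $j$-bramble of order at least $d$. We build a system of parity equations, the *haystack*, that contains many overlapping copies of a parity system on a subdivision of $F$. Every equation also contains auxiliary variables called keys. The equations of one copy, the *needle*, have all their keys fixed. Every other equation has many free keys and imposes no constraint.

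Layers of further equations hide from the preprocessing which keys are fixed. We can therefore choose the needle after the transformation has committed to the positions of its vertices. If there are too few vertices, then none of them holds $d$ distant parts of the needle. The bramble then lets us move a violated equation out of sight of every message. Homomorphism counts from $\mathcal F$ detect the violation. □

**Corollary 1.** *Let $\mathcal F$ be closed and $\beta=\beta_j(\mathcal F)$. If $\beta$ is finite, then shallow transformations of arity $j$ need $n^{\beta-o(1)}$ vertices to match $\hom_{\mathcal F}$, and $O(n^\beta)$ vertices suffice. If $\beta$ is infinite, then no polynomial number of vertices suffices.*

The dependence on $q$ is nearly optimal at the other extreme as well. Since 2-FWL stabilizes after $O(n)$ iterations [8], its trivial transformation has width 2, one vertex, and depth $O(n)$. By Theorem 2, depth $n/(\log n)^{O(1)}$ is necessary for this.

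### 6.2 Repeated Transformations

One might hope to avoid Theorem 2 by running message passing first and using its result to choose a better transformation.

**Definition 4 (Pipeline).** *A pipeline starts with the atomic type as its colouring and performs $s$ stages. Each stage applies $q$ aggregation steps, builds a transformation over the resulting colouring, and runs WL on it. Then every tuple that represents a vertex $x$ appends the entire sequence $(c^t(x))_{t\ge0}$ to its colour. The pipeline distinguishes two graphs if WL does so in the last stage.*

A single stage with $O(n^k)$ vertices can run $\delta$-$k$-WL [16] to convergence, so the next transformation may depend on its stable colouring.

**Theorem 3.** *Let $\mathcal F$ be gluable. Then Theorem 2 holds for pipelines with $s\geq 1$ stages of arity $j$, each of which creates at most $N$ vertices, with the bound*
$$N\ \ge\ \left(\frac{n}{(q+1)(w\log n)^{Cs}}\right)^{d}.$$

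*Proof Sketch.* (Full proof in Appendix B.) We nest the construction $s$ times, so that the keys of each haystack are hidden by haystacks below it. Each stage is stopped by one storey of haystacks. □

Hence the exponent does not change for shallow pipelines with a constant number of stages. If the width is polylogarithmic, it does not change for $s=o(\log n/\log\log n)$.

## 7 Applications

Let $\mathcal V_t$ be the closed class of connected graphs that become forests after deleting at most $t$ vertices.

**Proposition 1.** *We have $\beta_j(\mathcal T_k)=k+1$ for $j<k$, and $\beta_j(\mathcal T_k)=k$ for $j\ge k$. Moreover, $\beta_1(\mathcal V_t)=t+1$.*

*Proof.* By the Helly property of subtrees, some bag of any tree decomposition meets all members of a given bramble. Thus $\beta_j(\mathcal T_k)\le k+1$. For $j\ge k$, WL on the $k$-tuple encoding performs the update of $k$-FWL, so Theorem 2 gives $\beta_j(\mathcal T_k)\le k$.

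For the lower bounds, let $d=k+1$ if $j<k$ and $d=k$ otherwise. Take a clique on $d$ vertices. For each of its $k$-subsets, add $(j+1)d$ vertices adjacent to exactly that subset. This graph lies in $\mathcal T_k$. For $|U|<d$, let $B(U)$ be the component that contains the remaining clique vertices after deleting $U$. Given $U_0,\dots,U_j$, choose a clique vertex outside each $U_i$. The chosen vertices lie in a common $k$-subset. One of the vertices added for this subset avoids all $U_i$, and so it lies in all $B(U_i)$. Hence the sets $B(U)$ form a $j$-bramble of order at least $d$.

In a member of $\mathcal V_t$, the bramble sets that avoid the $t$ deleted vertices are pairwise intersecting subtrees of a forest, so they share a vertex. Thus $\beta_1(\mathcal V_t)\le t+1$.

Conversely, subdivide every edge of $K_{t+2}$ once. Deleting a set $U$ of at most $t$ vertices leaves a set $R$ of original vertices and removes at most $|R|-2$ subdivision vertices. So $R$ lies in one component $B(U)$. If the sets $R,R'$ for $U,U'$ intersect, then so do $B(U)$ and $B(U')$. Otherwise, one of the $|R||R'|$ subdivision vertices between them avoids $U\cup U'$ and lies in both components. This gives a 1-bramble of order at least $t+1$. □

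Marking $t$ vertices in all possible ways and running WL on each marked graph determines all homomorphism counts from $\mathcal V_t$. Indeed, the marks fix the images of the deleted vertices, and WL counts the extensions to the remaining forest. DSS-WL [3] with the node marking policy does this for $t=1$, and $\delta$-$k$-WL does it for $t=k-1$ in its last coordinate. Corollary 1 and the simulations of [11] now give Table 1.

**Table 1.** Fewest vertices of a shallow transformation, up to a factor $n^{o(1)}$

| Algorithm | Arity | Vertices | Attained by |
|---|---|---|---|
| DSS-WL with node marking | $1$ | $n^2$ | subgraph bag encoding [11] |
| $\delta$-$k$-WL | $1$ | $n^k$ | $\delta$-$k$ graph transformation with edge features [11] |
| $k$-FWL | $j<k$ | $n^{k+1}$ | $(k+1)$-tuple encoding |
| $k$-FWL | $j\ge k$ | $n^k$ | $k$-tuple encoding |

For example, Provably Powerful Graph Networks [15] match 2-FWL with $n^2$ states. Standard message passing after a shallow transformation needs $n^{3-o(1)}$ states, even if every state may send a message to every other state.

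## 8 Conclusion

We have determined the optimal size exponent of shallow graph transformations for every closed class of patterns and every arity. Selecting, merging, and rewiring tuples in an input-dependent way never improves the exponent of plain tuple encoding, whereas changing the message passing algorithm can.

Our results have limits. They are worst-case statements about labelled graphs, and they do not cover transformations that break symmetry, such as random features. The upper bound optimizes vertices and not edges. Algorithms that rely on short cycles, such as cellular WL with a fixed ring size, are not classified, since subdivision destroys short cycles. Finally, we do not know whether the exponential dependence on $s$ in Theorem 3 is necessary.

## References

1. Anderson, M., Dawar, A.: On symmetric circuits and fixed-point logics. Theory of Computing Systems **60** (2017)
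2. Berkholz, C., Nordström, J.: Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In: LICS (2016)
3. Bevilacqua, B., Frasca, F., Lim, D., Srinivasan, B., Cai, C., Balamurugan, G., Bronstein, M., Maron, H.: Equivariant subgraph aggregation networks. In: ICLR (2022)
4. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica **12** (1992)
5. Dawar, A., Pago, B., Seppelt, T.: Symmetric algebraic circuits and homomorphism polynomials. arXiv:2502.06740 (2025)
6. Dell, H., Grohe, M., Rattan, G.: Lovász meets Weisfeiler and Leman. In: ICALP (2018)
7. Diestel, R., Oum, S.: Tangle-tree duality in abstract separation systems. Advances in Mathematics **377** (2021)
8. Döring, S., Neuen, D.: The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364 (2026)
9. Dvořák, Z.: On recognizing graphs by numbers of homomorphisms. Journal of Graph Theory **64** (2010)
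10. Immerman, N.: Number of quantifiers is better than number of tape cells. Journal of Computer and System Sciences **22** (1981)
11. Jogl, F., Thiessen, M., Gärtner, T.: Weisfeiler and Leman return with graph transformations (2022)
12. Jogl, F., Thiessen, M., Gärtner, T.: Expressivity-preserving GNN simulation. In: NeurIPS (2023)
13. Kunisky, D., Sawczuk, H.: Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366 (2026)
14. Lardas, E., Protopapas, E., Thilikos, D.M., Zoros, D.: On strict brambles. Graphs and Combinatorics **39** (2023)
15. Maron, H., Ben-Hamu, H., Serviansky, H., Lipman, Y.: Provably powerful graph networks. In: NeurIPS (2019)
16. Morris, C., Rattan, G., Mutzel, P.: Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In: NeurIPS (2020)
17. Nisan, N., Wigderson, A.: Hardness vs randomness. Journal of Computer and System Sciences **49** (1994)
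18. Robertson, N., Seymour, P.D.: Graph minors. X. Obstructions to tree-decomposition. Journal of Combinatorial Theory, Series B **52** (1991)
19. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. Journal of Combinatorial Theory, Series B **58** (1993)
20. Veličković, P.: Message passing all the way up. In: ICLR Workshop on Geometrical and Topological Representation Learning (2022)
21. Zhang, B., Feng, G., Du, Y., He, D., Wang, L.: A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. In: ICML (2023)
22. Zhang, B., Gai, J., Du, Y., Ye, Q., He, D., Wang, L.: Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. In: ICLR (2024)

## A Proof for Tuple Encoding

Fix $d$, $j$, and a graph $F$ with vertex set $V$. We first introduce the decomposition that is dual to $j$-brambles.

**Definition 5 (Scheme).** *A scheme is a finite nonempty tree whose nodes are* bags *and* joints. *Every edge joins a bag to a joint, and every joint has $j+1$ neighbours. At each bag $t$, the set $V$ is the disjoint union of a set $U_t$ of size at most $d$ and of possibly empty* parts. *There is one part $P_{t\mu}$ for each adjacent joint $\mu$, and there is any finite number of* open *parts. We require:*

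- *(S1) No edge of $F$ joins two different parts at the same bag.*
- *(S2) For every joint $\mu$, the $j+1$ parts $P_{t\mu}$ have empty intersection.*

*Let $Q_{t\mu}=V\setminus(U_t\cup P_{t\mu})$. The scheme is* exact *if $Q_{t\mu}\subseteq P_{t'\mu}$ for all distinct neighbours $t,t'$ of every joint $\mu$.*

In an exact scheme, the open parts are pairwise disjoint. This is clear at a single bag. For bags $t\ne t'$, exactness along the path between them shows that every open part at $t$ lies in the part at $t'$ that points towards $t$.

**Lemma 1.** *Every scheme can be turned into an exact scheme in which each open part is replaced by a subset of itself.*

*Proof.* Root the tree at a bag. Consider all schemes on this tree whose open parts are subsets of the given ones. Choose one that minimizes $\sum_t|U_t|$ and, subject to this, maximizes the total size of the parts that point from a bag to its parent.

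Let $t,t'$ be distinct neighbours of a joint $\mu$. Write $P,Q$ for $P_{t\mu},Q_{t\mu}$ and $P',Q'$ for $P_{t'\mu},Q_{t'\mu}$. To *update* $t$, replace $P$ by $P\cup Q'$, intersect every other part at $t$ with $P'$, and let $U_t$ consist of the remaining vertices. This preserves (S1), as no edge joins $P$ to $Q$ or $Q'$ to $P'$. It preserves (S2), as $(P\cup Q')\cap P'=P\cap P'$ and all other parts shrink.

The update changes $|U_t|$ by $|Q\setminus P'|-|Q'\setminus P|$. Updating $t'$ instead changes $|U_{t'}|$ by the negative of this number. By minimality, the number is zero. One of the two bags, say $t$, is a child of $\mu$. Updating it enlarges the part that points to its parent by $|Q'\setminus P|$. By maximality, $Q'\setminus P$ is empty, and hence so is $Q\setminus P'$. □

**Lemma 2.** *If $\beta_j(F)\le d$, then there is an exact scheme whose open parts are all empty.*

*Proof.* Suppose not. By Lemma 1, every scheme has a nonempty open part. Choose a maximal family $\mathcal O\ni\emptyset$ of subsets of $V$ that is closed under taking subsets and such that no scheme has all its open parts in $\mathcal O$.

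Let $M$ be a minimal set outside $\mathcal O$. By maximality and Lemma 1, some exact scheme has all its open parts in $\mathcal O\cup\{M\}$. Exactly one of them equals $M$, because open parts are disjoint and $M\neq\emptyset$.

Suppose that $j+1$ sets outside $\mathcal O$ have empty intersection. We may shrink them to minimal sets $M_0,\dots,M_j$ outside $\mathcal O$. Take disjoint copies of their schemes and connect them by a new joint, using the parts $M_i$. The result is a scheme with all open parts in $\mathcal O$, a contradiction. Thus the connected sets outside $\mathcal O$ form a $j$-bramble.

For $|U|\le d$, consider the scheme with one bag whose open parts are the components of $F-U$. One of these components lies outside $\mathcal O$. So $U$ misses a member of the bramble, and the order exceeds $d$. This contradicts $\beta_j(F)\le d$. □

We now prove Theorem 1.

*Proof.* Let $F$ be a labelled member of $\mathcal F$, and root the scheme of Lemma 2 at a bag. Let $A_t$ be the union of $U_t$ and the parts at $t$ that point to children. Fixing an order on $U_t$ identifies a map $\varphi:U_t\to V(G)$ with a vertex of the tuple encoding. Let $H_t(\varphi)$ be the number of homomorphisms $F[A_t]\to G$ that extend $\varphi$. We show that, for sufficiently large $r$, the value $H_t(\varphi)$ is a function of $c^r(\varphi)$ that does not depend on $G$.

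*Base case:* If $t$ has no children, then $H_t(\varphi)$ depends only on the atomic type of $\varphi$. This type is determined by $c^1(\varphi)$.

*Induction hypothesis:* The statement holds for all bags below $t$.

*Induction step:* By (S1), $H_t(\varphi)$ is the product, over the child joints $\nu$ of $t$, of the number of homomorphisms from $F[U_t\cup P_{t\nu}]$ that extend $\varphi$. Let $t_1,\dots,t_j$ be the children of $\nu$, and let $W=U_t\cup U_{t_1}\cup\dots\cup U_{t_j}$. By exactness and (S2), the set $U_t\cup P_{t\nu}$ is the disjoint union of $W$ and the sets $Q_{t_i\nu}$. By (S1), all neighbours of $Q_{t_i\nu}$ lie in $A_{t_i}=U_{t_i}\cup Q_{t_i\nu}$. So the factor for $\nu$ equals
$$\sum_{\varphi_1,\dots,\varphi_j}\ \prod_{i=1}^j H_{t_i}(\varphi_i),$$
where the sum ranges over maps $\varphi_i:U_{t_i}\to V(G)$ such that $\varphi,\varphi_1,\dots,\varphi_j$ combine to a homomorphism from $F[W]$. This condition depends only on $L(\varphi,\varphi_1,\dots,\varphi_j)$. Hence one more iteration of WL determines the sum.

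At the root we have $A_t=V$. Therefore the colour histogram determines $\hom(F,G)=\sum_\varphi H_t(\varphi)$. □

## B Proof for the Optimality of Tuple Encoding

We prove Theorems 2 and 3 together. Theorem 2 is the case $s=1$, and we use gluability only if $s>1$. Fix $F\in\mathcal F$ with at least one edge and a $j$-bramble $\mathcal B$ of order at least $d$. Let $\Delta\ge2$ bound the degrees of $F$. All implicit constants depend only on $F$ and $j$. The integer $h\ge2$ is chosen in Section B.5.

### B.1 The Graphs

**Subdivision.** Assign pairwise disjoint strings $I_v$ and $I_e$ of $h$ *coordinates* to the vertices $v$ and edges $e$ of $F$. Orient the edges arbitrarily. For $e=uv$, the concatenation $I_uI_eI_v$ has $2h+1$ windows of $h$ consecutive coordinates. Replace $e$ by the path of these windows, which starts at $u$ and ends at $v$. Call the resulting subdivision $F_h$.

The *scope* $I_y$ of a vertex $y$ of $F_h$ is its window. The scope $I_\epsilon$ of an edge $\epsilon$ of $F_h$ consists of the $h-1$ coordinates shared by its ends.

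**Key sets.** Choose a prime $D$ that is larger than $h\big((j+1)w+|V(F_h)|\big)$ and at most twice this number. Then $D=O(wh^2)$. A *key set* is the graph in $\mathbb F_D^2$ of a polynomial of degree at most $h$. There are $D^{h+1}$ key sets. Each has $D$ elements, and two of them share at most $h$ elements.

**Boxes.** A *box* is a system of equations over $\mathbb F_2$ whose right-hand sides are specified later. The left-hand side of an equation is the sum of its *own variables* and its *keys*. Some variables of a box are *inputs*. There are three kinds of boxes.

1. A *leaf* has one equation and no variables.
2. A *delay box* has variables $z_{a,\kappa}$ for $0\le a\le q+3$ and $\kappa\in\mathbb F_D^2$. The inputs are the $z_{0,\kappa}$. For $1\le a\le q+3$, layer $a$ has one equation for each $\kappa$, with own variable $z_{a,\kappa}$. Layer $q+4$ has one equation and no own variables. The equations of each layer $a$ are assigned distinct key sets $K$, and their keys are the $z_{a-1,\kappa'}$ with $\kappa'\in K$.
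3. A *haystack* has one input for each element of $\mathbb F_D^2$, and a variable $x_{\epsilon,\alpha}$ for each edge $\epsilon$ of $F_h$ and each $\alpha\in\{0,1\}^{I_\epsilon}$. It has an equation $(y,\alpha)$ for each vertex $y$ of $F_h$ and each $\alpha\in\{0,1\}^{I_y}$. The own variables of this equation are the $x_{\epsilon,\alpha|I_\epsilon}$ with $\epsilon\ni y$. The equations are assigned distinct key sets, and their keys are the corresponding inputs.

There are enough key sets, since $D^{h+1}\ge\max(D^2,2^h|V(F_h)|)$.

**Tower.** We arrange boxes in a tree with storeys $0,\dots,2s$. Storey 0 consists of leaves, odd storeys consist of copies of the delay box, and the other storeys consist of copies of the haystack. Storey $2s$ has one box. For every input $\kappa$ of a box and every $\rho\in\mathbb F_2$, the box has a child $(\kappa,\rho)$ in the next lower storey. These two children and their descendants lie *below* $\kappa$. The *address* of a box is the sequence of inputs on the path to it from the top. The address omits the bits $\rho$.

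Let $\ell_i=i(q+5)$. Equations in storey $2i$ have *level* $\ell_i$. Equations in layer $a$ of storey $2i-1$ have level $\ell_{i-1}+a$.

**Graphs.** Let $b$ assign a right-hand side $b_p$ to every equation $p$ of every box. We define a graph $G(b)$. A leaf is a single vertex, which is its *root* and carries the bit $b_p$. Every other box consists of the following pieces.

- Each variable has two *wires*, one for each value. A wire is a path that consists of a start vertex and one vertex for each equation containing the variable, in a fixed order.
- Each equation $p$ has one *port* for every assignment of its own variables. For each own variable, the port is adjacent to the vertex for $p$ on the wire of the assigned value.
- Each equation $p$, with keys $\kappa_1,\dots,\kappa_D$, has *chain vertices* $(a,\sigma,\rho)$ for $1\le a\le D$ and $\sigma,\rho\in\mathbb F_2$. The vertex $(a,\sigma,\rho)$ is adjacent to the vertex for $p$ on wire $\rho$ of $\kappa_a$. If $a<D$, it is also adjacent to both vertices $(a+1,\sigma+\rho,\cdot)$. A port whose values sum to $\sigma$ is adjacent to both vertices $(1,\sigma,\cdot)$. The vertex $(D,\sigma,\rho)$ carries the bit $\sigma+\rho+b_p$.
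- The *spine* is a path with one vertex for each equation, which is adjacent to all ports of that equation. The first vertex of the spine is the root of the box.

The root of the child $(\kappa,\rho)$ is adjacent to the start of wire $\rho$ of $\kappa$.

The *location* of a vertex consists of the address of its box and its role in the box, with all values omitted. Thus the two wires of a variable have the same sequence of locations. All ports of an equation share one location, and so do its four chain vertices with the same index $a$. The label of a vertex is its location, together with its bit if it has one. Only these bits depend on $b$.

The maximum degree of $G(b)$ is $O(2^\Delta)$. There are at most $2(2D^2)^{2s}$ boxes, each with $O(h2^hD+(q+1)D^3)$ vertices. Hence, for a constant $C_1$,
$$|V(G(b))|\le 2^h(q+1)(wh)^{C_1s}.\tag{1}$$

**Needles.** A *needle* $\eta$ assigns a bit to every coordinate. Its *needle equations* are the $(y,\eta|I_y)$, and its *needle variables* are the $x_{\epsilon,\eta|I_\epsilon}$. We identify them with the vertices and edges of $F_h$. The own variables of the needle equation $y$ are exactly the edges at $y$.

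We will choose one needle $\eta_i$ for all haystacks of storey $2i$. An input of a haystack is *selected* if it is a key of a needle equation. All inputs of a delay box are selected. The child $(\kappa,\rho)$ has *sign* 1 if $\kappa$ is selected and $\rho=1$, and sign 0 otherwise.

Each box has a *main equation*. This is the only equation of a leaf, the last equation of a delay box, or the needle equation of a haystack at a fixed vertex $y_0$ of $F_h$. The *standard* right-hand side is the sign of the box on its main equation and 0 on all other equations. Let $G_0$ and $G_1$ be the graphs with standard right-hand sides in which the top box has sign 0 and 1, respectively.

### B.2 Homomorphism Counts

**Lemma 3.** *For every choice of needles, $\hom_{\mathcal F}$ distinguishes $G_0$ and $G_1$.*

*Proof.* Let $\mathcal R$ be the class of trees if $s=1$, and the union of this class and $\mathcal F$ if $s>1$. For a rooted labelled member of $\mathcal R$, consider the function that maps $u$ to the number of homomorphisms into $G_0\sqcup G_1$ that send the root to $u$. Let $\mathcal A$ be the real span of these functions. It contains the indicator of every label. It is closed under products, by gluing roots, and under summing over neighbours, by attaching a new root.

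Call a vertex set *definable* if its indicator lies in $\mathcal A$. By polynomial interpolation, the level sets of functions in $\mathcal A$ are definable. So definable sets are closed under Boolean operations and under taking neighbourhoods. By iteration, they are closed under reachability inside a definable set.

Let $R\in\mathcal F$, and let $g_y\in\mathcal A$ for $y\in V(R)$. Consider
$$\sum_{\psi:R\to G_i}\ \prod_{y\in V(R)}g_y(\psi(y)),\tag{2}$$
where $\psi$ ranges over homomorphisms of the unlabelled graphs. Expanding the $g_y$ glues members of $\mathcal R$ to the vertices of $R$, which gives members of $\mathcal F$. So (2) is a linear combination of homomorphism counts from $\mathcal F$, with the same coefficients for $i=0,1$. If $s>1$, then restricting the sum to a given image of one vertex of $R$ yields a function in $\mathcal A$.

We show by induction that, in every storey below the top, the roots of sign 1 form a definable set. For leaves, the sign is part of the label. Assume the statement for one storey and consider the boxes of the next.

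For a selected input, wire 1 is the wire attached to a root of sign 1. So the union of its wires of either value, over all boxes of the storey, is definable. We call a variable with this property *resolved*.

Suppose that all keys of an equation $p$ are resolved. Then the chain vertices of $p$ with $\rho=0$ are definable. They form two paths, one for each $\sigma$, and the path that ends in the bit 0 has $\sigma=b_p$. Hence the *satisfying* ports of $p$, whose values sum to $b_p$, are definable.

In a delay box, every equation before the last has $b_p=0$. So its satisfying port resolves its own variable, and layer by layer all variables are resolved. The only port of the last equation is satisfying exactly if the sign is 0. The spine passes this information to the root.

In a haystack, the satisfying ports of all needle equations are definable. Subdivide each edge of $F_h$ by the locations on the wire of its needle variable between its two needle equations, including both ends. This gives a graph $R\in\mathcal F$. In (2), let $g_y$ indicate the satisfying ports of the needle equation $y$ in this storey. For a new vertex of $R$, use the indicator of its wire position in this storey.

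The homomorphisms that contribute to (2) lie inside single boxes. In each box they correspond to the solutions of
$$\sum_{\epsilon\ni y}x_\epsilon=b_y\qquad(y\in V(F_h)).$$
For sign 0, the zero vector is a solution. For sign 1, adding all equations gives $0=1$, so there is none.

If the storey is not the top one, then $s>1$. The ports at $y_0$ that extend to a solution are therefore definable, and the spine again passes the sign to the root. This completes the induction. In the top storey, (2) is positive for $G_0$ and zero for $G_1$. □

### B.3 Aggregation Steps

A location *touches an equation* $p$ of a box $X$ if it is the location of a port, chain vertex, or leaf vertex of $p$ in $X$. It *touches a variable* $x$ of $X$ if

- it is the location of a vertex on a wire of $x$, or
- it touches an equation of $X$ that contains $x$, or
- it is the location of a vertex below $x$.

A tuple of locations or vertices touches whatever one of its locations touches. Note that touching treats all boxes with the same address alike.

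To *flip* a variable $x$ of a box $X$, exchange its two wires and make the following changes.

- In each equation with own variable $x$, toggle $x$ in the ports and toggle $\sigma$ in all chain vertices.
- In each equation with $a$-th key $x$, toggle $\rho$ at index $a$ and toggle $\sigma$ at all larger indices.
- If $x$ is an input, exchange the two subtrees below $x$.

This is a location-preserving isomorphism $G(b)\to G(b')$. Here $b'$ arises from $b$ by toggling the equations of $X$ that contain $x$ and, for an input, by exchanging the entries of the two subtrees. If a location does not touch $x$, then the flip fixes all vertices at this location and changes no equation that it touches.

Let $\mathcal S_\ell$ be the set of all $b$ that are standard on every level below $\ell$. For $\ell<\ell_i$, this set does not depend on $\eta_i,\dots,\eta_s$. We use two facts.

- **(F1)** Flipping a key of an equation of level greater than $\ell$ preserves $\mathcal S_\ell$.
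- **(F2)** Flipping a needle variable or an unselected input of a haystack of level $\ell$ preserves $\mathcal S_\ell$.

To see this, note that a key of an equation of level $\ell'$ occurs only on levels $\ell'$ and $\ell'-1$. If it is an input, then the standard right-hand sides of the two subtrees below it differ at most in the main equations of the two children. These have level $\ell'-1$, and they do not differ if the input is unselected.

**Lemma 4.** *Consider at most $(j+1)w$ locations and an equation $p$ of positive level. There is a key of $p$ that is touched only by those given locations that touch $p$. If $p$ is a non-needle equation of a haystack, then the key can be chosen unselected. Flipping this key toggles $b_p$ and changes no other equation touched by the given locations.*

*Proof.* Any other equation of the same box contains at most $h$ keys of $p$. A location on a wire or in a lower box touches at most one variable of this box. So a location that does not touch $p$ touches at most $h$ of its keys. A non-needle equation of a haystack has at most $h|V(F_h)|$ selected keys. By the choice of $D$, a suitable key remains.

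Every other equation changed by the flip lies in the same box and contains the key, or lies below the key. A location that touches such an equation would touch the key but not $p$. □

We call this flip a *repair* of $p$. From now on we write $\chi(b,\mathbf u)$ for $\chi(G(b),\mathbf u)$, and colourings need only be defined on the graphs $G(b)$.

**Definition 6 (Blindness).** *A colouring $\chi$ is* blind at $\ell$ *if $\chi(b,\mathbf u)=\chi(b',\mathbf u)$ whenever $b,b'\in\mathcal S_\ell$ agree on all equations touched by $\mathbf u$.*

The atomic type is blind at 0. Blindness at $\ell$ implies blindness at all larger levels, and it implies the same property for $\chi^*$.

**Lemma 5.** *If $\chi$ is blind at $\ell$, then $\chi^+$ is blind at $\ell+1$.*

*Proof.* Let $b,b'\in\mathcal S_{\ell+1}$ agree on the equations touched by $\mathbf u$. Fix a tuple $\lambda$ of at most $w$ locations. Starting from $b'$, repair every equation touched by $\lambda$ on which $b$ and $b'$ differ, using Lemma 4 for $\lambda$ and the locations of $\mathbf u$. These equations have level greater than $\ell$ and are not touched by $\mathbf u$.

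We obtain an isomorphism $\gamma:G(b')\to G(b'')$ that fixes $\mathbf u$. By (F1) we have $b''\in\mathcal S_\ell$, and $b''$ agrees with $b$ on everything touched by $\mathbf u$ or $\lambda$. So every tuple $\mathbf v$ at $\lambda$ satisfies
$$\chi^*(b',\mathbf u\mathbf v)=\chi^*(b'',\mathbf u\gamma(\mathbf v))=\chi^*(b,\mathbf u\gamma(\mathbf v)).$$
Since $\gamma$ permutes the tuples at $\lambda$, they contribute the same multiset to $\chi^+(b,\mathbf u)$ and to $\chi^+(b',\mathbf u)$. This holds for every $\lambda$. □

### B.4 Message Passing

**Lemma 6.** *Let $\eta_1,\dots,\eta_{i-1}$ be fixed and let $\ell=\ell_i$. Let $\chi$ determine the atomic type and be blind at $\ell-3$. Let $T$ be a transformation of arity $j$ over $\chi$ that creates at most $N$ vertices on every $G(b)$, where*
$$N<\left(\frac{2^{h-1}}{\Delta w}\right)^d.\tag{3}$$
*Then there is a needle $\eta_i$ with the following properties.*

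1. *WL does not distinguish $T(G(b))$ and $T(G(b'))$ for any $b,b'\in\mathcal S_\ell$.*
2. *If $i<s$, then the colouring obtained by appending the WL colours to $\chi$ is blind at $\ell+2$.*

*Proof.* **Profiles.** The *profile* of a vertex of $T(G(b))$ is the set of location tuples of its representatives. The profile of a tuple is that of the vertex it represents, or the empty set if it represents none. Flips preserve profiles.

The profile of $\mathbf u$ is a function of $\chi^+(b,\mathbf u)$, so by Lemma 5 it is blind at $\ell-2$. The set $\Pi$ of nonempty profiles that occur is a function of the $\chi^{++}$-colour of the empty tuple. So $\Pi$ is the same for all $b\in\mathcal S_{\ell-1}$, and in particular it does not depend on $\eta_i$. Moreover, $|\Pi|\le N$.

Fix a linear order on location tuples, and let $\lambda(\pi)$ be the least element of a nonempty profile $\pi$. A tuple is *canonical* if it has a nonempty profile $\pi$ and lies at $\lambda(\pi)$. Every vertex of $T(G(b))$ has a canonical representative. Let $\Lambda=\{\lambda(\pi)\mid\pi\in\Pi\}$.

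**Choice of the needle.** Each $\lambda\in\Lambda$ touches at most $\Delta w$ variables $x_{\epsilon,\alpha}$ in storey $2i$, if we identify corresponding variables of different boxes. For a uniformly random needle, any $d$ such variables with pairwise disjoint scopes are all needle variables with probability $2^{-(h-1)d}$. By (3) and a union bound, we can choose $\eta_i$ so that no $\lambda\in\Lambda$ touches $d$ needle variables with pairwise disjoint scopes. The empty tuple has this property as well, and we add it to $\Lambda$.

**Free regions.** For $\lambda\in\Lambda$ and a box $X$ of storey $2i$, let $E_X(\lambda)$ be the set of edges of $F_h$ whose needle variable in $X$ is touched by $\lambda$. Take a maximal subset of $E_X(\lambda)$ with pairwise disjoint scopes. It has fewer than $d$ members. The scope of a member on the path of $e\in E(F)$ lies in $I_e\cup I_v$ for some end $v$ of $e$. Choose one such end for each member, and let $U$ be the set of chosen ends.

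By maximality, the scope of every edge in $E_X(\lambda)$ meets one of these sets $I_e\cup I_v$. So this edge lies on the path of an edge of $F$ that is incident with $U$. As $|U|<d$, some $B\in\mathcal B$ avoids $U$. Since $B$ is connected, it lies in one component of $F_h-E_X(\lambda)$. Fix such a component and call it $Z_X(\lambda)$. These sets have three properties.

- **(Z1)** For fixed $X$, any $j+1$ of them share a vertex, because each contains a member of $\mathcal B$.
- **(Z2)** If $\lambda$ touches no variable of $X$, then $Z_X(\lambda)=V(F_h)$.
- **(Z3)** No needle equation of $X$ that is touched by $\lambda$ lies in $Z_X(\lambda)$.

For (Z3), observe that a touched needle equation is an isolated vertex of $F_h-E_X(\lambda)$. If there is one, then $U\neq\emptyset$ and hence $d\ge2$. Since $B$ meets every member of $\mathcal B$, we have $|B|\ge d$. So $Z_X(\lambda)$ is not a single vertex.

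We say that $\lambda$ *pins* the equations that it touches and, in every box $X$ of storey $2i$, the needle equations outside $Z_X(\lambda)$.

**Claim.** *Let $\lambda_0,\dots,\lambda_j\in\Lambda$, and let $b,b'\in\mathcal S_\ell$ agree on the equations pinned by $\lambda_0$. Then some composition of flips $G(b')\to G(b'')$ fixes all vertices at locations of $\lambda_0$, where $b''\in\mathcal S_\ell$ agrees with $b$ on all equations pinned by any of $\lambda_0,\dots,\lambda_j$.*

To prove this, choose a vertex $z\in\bigcap_{a=0}^jZ_X(\lambda_a)$ for each box $X$ of storey $2i$, using (Z1). Every needle equation $y$ of $X$ on which $b$ and $b'$ differ lies in $Z_X(\lambda_0)$. For each such $y$, flip the needle variables along a path from $y$ to $z$ in $F_h-E_X(\lambda_0)$. These variables are not touched by $\lambda_0$. Afterwards, the only needle equation of $X$ on which the right-hand sides can differ is $z$. By (Z3), no $\lambda_a$ pins $z$.

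Every remaining pinned disagreement is therefore touched by some $\lambda_a$, is not touched by $\lambda_0$, and is not a needle equation of level $\ell$. Its level is at least $\ell$. Repair these equations one at a time, using Lemma 4 for all locations of $\lambda_0,\dots,\lambda_j$ and choosing unselected keys on level $\ell$.

A repair can change a needle equation of level $\ell$ only if the box of this equation lies below the flipped key. By the choice of the key, no $\lambda_a$ touches anything in such a box. By (Z2), nothing in it is pinned. So the repairs create no new pinned disagreement. They fix all vertices at locations of $\lambda_0$, and all flips preserve $\mathcal S_\ell$ by (F1) and (F2). This proves the Claim.

**Colours.** We show the following statement by induction on the iteration $t$.

> Let $b,b'\in\mathcal S_\ell$, and let $\mathbf u$ be canonical in $G(b)$ with location tuple $\lambda_0$. If $b$ and $b'$ agree on the equations pinned by $\lambda_0$, then $[\mathbf u]$ has the same colour $c^t$ in $T(G(b))$ and in $T(G(b'))$.

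Note that $\mathbf u$ is also canonical in $G(b')$, because profiles are blind.

*Base case:* The colouring $c^0$ is constant.

*Induction hypothesis:* The statement holds for $t$.

*Induction step:* The first component of $c^{t+1}([\mathbf u])$ agrees by the induction hypothesis. We split the multiset in the second component according to the profiles $\pi_1,\dots,\pi_j\in\Pi$ of the senders. Fix these profiles, put $\lambda_a=\lambda(\pi_a)$, and let $b''$ be given by the Claim. The isomorphism $G(b')\to G(b'')$ fixes $\mathbf u$ and preserves profiles. So this part of the multiset is the same for $b'$ and $b''$.

It remains to compare $b''$ with $b$. The vertices of profile $\pi_a$ correspond to the equivalence classes of tuples at $\lambda_a$ that have profile $\pi_a$. The right-hand sides $b$ and $b''$ agree on everything touched by $\lambda_0,\dots,\lambda_j$. By blindness, these sets of tuples, their equivalence relations, and the labels $L([\mathbf u],[\mathbf v_1],\dots,[\mathbf v_j])$ are the same for $b$ and $b''$. The tuples $\mathbf v_a$ are canonical, and $b$ and $b''$ agree on the equations pinned by $\lambda_a$. So their colours $c^t$ agree by the induction hypothesis. This completes the induction.

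**The two properties.** For the first property, let $b,b'\in\mathcal S_\ell$ and $\pi\in\Pi$. Apply the Claim with $\lambda_0$ empty, which pins nothing, and with $\lambda_1=\dots=\lambda_j=\lambda(\pi)$. As in the induction step, the vertices of profile $\pi$ have the same multiset of colours for $b'$, $b''$, and $b$. Hence the histograms agree in every iteration.

For the second property, let $\hat\chi$ arise from $\chi$ by appending the sequence of WL colours to the canonical tuples only. Members of $\mathcal S_{\ell+1}$ agree on all equations of level $\ell$. So the statement just proved shows that $\hat\chi$ is blind at $\ell+1$. Every tuple that represents a vertex is equivalent to a canonical one, and therefore $\hat\chi^+$ determines its WL colours. By Lemma 5, $\hat\chi^+$ is blind at $\ell+2$. □

### B.5 Choice of Parameters

We now prove Theorems 2 and 3.

*Proof.* Let $C>C_1$ be large enough that it bounds the degrees of all graphs $G(b)$ and that $4\Delta w\le(w\log n)^{C-C_1}$ for all $w\ge2$ and $n\ge4$. Put
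$$M=\frac{n}{(q+1)(w\log n)^{C_1s}}.$$
If $M<4$, then the claimed bound is less than 1 and there is nothing to prove. Otherwise, let $h=\lfloor\log M\rfloor$. Then $2\le h\le\log n$, and by (1) every graph $G(b)$ lies in $\mathcal G_{n,C}$.

Suppose that (3) holds. We choose the needles stage by stage, maintaining that the colouring at the start of stage $i$ is blind at $\ell_{i-1}+2$. This is true for $i=1$. By Lemma 5, the colouring after the $q$ aggregation steps is blind at $\ell_{i-1}+q+2=\ell_i-3$. Lemma 6 provides the needle $\eta_i$. If $i<s$, it also shows that the next stage starts with a colouring that is blind at $\ell_i+2$.

The right-hand sides of $G_0$ and $G_1$ both lie in $\mathcal S_{\ell_s}$. By Lemma 6, the last stage does not distinguish these graphs. By Lemma 3, $\hom_{\mathcal F}$ does. This contradicts the assumption on expressiveness. Hence (3) fails, and
$$N\ \ge\ \left(\frac{2^{h-1}}{\Delta w}\right)^d\ \ge\ \left(\frac{M}{4\Delta w}\right)^d\ \ge\ \left(\frac{n}{(q+1)(w\log n)^{Cs}}\right)^d.\qquad\square$$
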